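\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[a4paper]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}

\numberwithin{equation}{section}

\title[The cost of observing an oscillator outside a ball]{The exponential cost of observing a time dependent harmonic oscillator outside a large ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

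\begin{document}

\begin{abstract}
We consider isotropic time dependent harmonic oscillators on $\R^d$, observed outside the ball of radius $R$ about the origin, and find the exact exponential growth rate of the $L^2$ observability constant as $R\to\infty$. Observation may take place over an interval or at finitely many instants, provided two of the times are not conjugate. The ball may be replaced by any origin symmetric convex set of inradius $R$. The constant is $\exp((\gamma+o(1))R^2)$, where $\gamma$ is given by a max--min formula in the classical trajectories and does not depend on $d$. If $\gamma_G$ is the corresponding rate for isotropic Gaussian wavepackets, then $\gamma_G\le\gamma\le2\gamma_G$, and we characterize both cases of equality. For the simple harmonic oscillator we compute $\gamma$ on every time interval, and at $n$ equally spaced instants of a half period, where it equals $n/(2n-2)$.
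\end{abstract}

\maketitle

\textbf{MSC classes:} 93B07, 35Q41, 42A38, 81Q20

\section{Introduction}
We first recall what is known about observing a quantum particle from outside a bounded set. Let $u$ solve
\begin{align}\label{eq}
&i\partial_tu=\left(-\kappa_1(t)\Delta+\kappa_2(t)|x|^2\right)u\quad\mathrm{in}\quad(0,T)\times\R^d,\\&\nonumber
u(0,x)=u_0(x),
\end{align}
where $\kappa_1,\kappa_2$ are real and continuous and $\kappa_1>0$. Let $\omega$ be the complement of a ball of radius $R$, the \emph{hole}. The best constant in the observability inequality
\begin{align}\label{obsintro}
\|u_0\|_{L^2(\R^d)}\le C_T\|u\|_{L^2((0,T)\times\omega)}
\end{align}
measures how well a solution can stay hidden in the hole. By duality \cite{lions} it is also the cost of controlling the equation from $\omega$.

For the free equation, Wang, Wang and Zhang \cite{WWZ} obtained \eqref{obsintro} by observing at two instants and applying Nazarov's uncertainty principle \cite{nazarov,jaming}. Huang, Wang and Wang \cite[Theorem 1.3]{HWW} treated the simple harmonic oscillator in the same way. Their constant contains the factor $e^{CR^2(1+1/T)}$, with an unspecified $C$ depending on the dimension. More general observation sets for confining potentials are studied in \cite{HWW,prouff}. Time dependent coefficients were taken up by Waters \cite{waters}, who built a parametrix from Gaussian wavepackets and proved approximate observability for certain data close to positive sums of Gaussians. For data lying over the hole, the constants there are again exponential in $R^2$, and they are computed from the tails of a single Gaussian.

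This suggests a question. Is a Gaussian wavepacket the solution that hides best in a large hole, and if it is not, what is the true coefficient of $R^2$ in $\log C_T$?

Two cases of the answer are classical. For the simple harmonic oscillator over a half period one can separate variables, and the ground state gives the rate. For $d=1$ and two instants the question is the concentration problem for prolate spheroidal functions, whose rate was found by Fuchs \cite{fuchs}, see also \cite{slepian}. Separation of variables is not available for general $\kappa_1,\kappa_2,T$, and the prolate theory rests on a commuting differential operator which is special to two instants. For the related problem of fast boundary controls on an interval, explicit upper and lower bounds for the exponent are given in \cite{miller,TT,lissy}. For the heat equation on an interval the exact exponent has recently been found by Lissy, see the account in \cite{glass}.

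We answer the question for all equations \eqref{eq}, in all dimensions, when the hole is a ball or a convex set symmetric about the origin. Theorem \ref{main} shows that $R^{-2}\log C_T$ has a limit $\gamma$ and gives a formula for it. The same formula covers any set of observation times containing two times that are not conjugate, and so it extends the rate of Fuchs from two instants to any number. Theorem \ref{gauss} shows that Gaussians always achieve at least half of the exponent. They achieve all of it only if a plane curve determined by the trajectories, together with its reflection in the origin, contains a whole ellipse enclosing it. This never happens under the hypothesis on the flow made in \cite{waters}. Theorem \ref{harm} evaluates $\gamma$ for the simple harmonic oscillator and every $T$.

The proof rests on a holomorphic disc in the complexified phase space. The disc produces a solution of the complex Burgers equation, and from it a weight $\varphi$ for which H\"ormander's bracket \cite{hormander} vanishes on the characteristic set. In the language of \cite{KSU}, $\varphi$ is a limiting Carleman weight. A perturbation of $\varphi$ bounds the cost from above, and a perturbation of $-\varphi$, applied to the control problem, bounds it from below. Quadratic weights, which give the sharp Hardy inequalities of \cite{EKPV,CF}, correspond to flat discs. We borrow two further ideas. The description of a Burgers flow with a free boundary by a rational curve is modelled on the limit shapes of Kenyon and Okounkov \cite{KO}, and the same equation governs Matytsin's matrix integrals \cite{matytsin}. Comparing an exponential decay rate with smooth test functions is the viscosity method for large deviations \cite{EI}.

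\section{Background and Main Theorems}
\subsection{Time dependent oscillators and their trajectories}
In each coordinate the Hamiltonian trajectories of \eqref{eq} solve the linear system $x'=2\kappa_1p$, $p'=-2\kappa_2x$. Hence
\begin{align*}
x(t)=\ell(t)\cdot(x(0),p(0))
\end{align*}
for a $C^1$ curve $\ell:[0,T]\to\R^2\setminus\{0\}$. We write $\wedge$ for the determinant of two vectors in $\R^2$ and set
\begin{align*}
W(t,t')=\ell(t)\wedge\ell(t').
\end{align*}
This is the position at time $t'$ of the trajectory with $x(t)=0$, $p(t)=1$. The times $t,t'$ are called conjugate if $W(t,t')=0$. Since $W(t,t')\sim2\kappa_1(t)(t'-t)$ as $t'\to t$, distinct nearby times are not conjugate.

The propagator $S(t)$ of \eqref{eq} is unitary. It is a metaplectic operator over the Hamiltonian flow \cite{folland,PS}, so with $D=-i\partial$ we have
\begin{align}\label{egorov}
S(t)^*x_jS(t)=\ell(t)\cdot(x_j,D_{x_j}),\qquad j=1,\dots,d.
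\end{align}

\begin{defn}\label{cost}
A \emph{hole} is a measurable set $\Omega$ with $\{|x|<1\}\subset\Omega\subset\{|x\cdot e|\le1\}$ for some unit vector $e$. Let $\nu$ be a finite positive Borel measure on $[0,T]$ whose support $E$ contains two times that are not conjugate. We let $C(R)$ be the best constant in
\begin{align}\label{obs}
\|u_0\|_{L^2(\R^d)}^2\le C(R)^2\int\|u(t)\|^2_{L^2(\R^d\setminus R\Omega)}\,d\nu(t),\qquad u_0\in L^2(\R^d).
\end{align}
We let $C_G(R)$ be the best constant when $u_0$ is restricted to the Gaussian wavepackets $e^{-z|x-a|^2+ib\cdot x}$, with $z\in\C$, $\Re z>0$ and $a,b\in\R^d$.
\end{defn}
Every origin symmetric convex set of inradius $1$ is a hole. Lebesgue measure gives \eqref{obsintro}, and a sum of point masses gives observation at finitely many instants. The hypothesis on $E$ says that $\ell(E)$ spans $\R^2$.

\subsection{Statement of the Main Theorems}
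The exponents are expressed by the following two quantities.
\begin{defn}\label{defI}
Let $\Gamma$ be a compact set spanning $\R^2$. We define
\begin{align}\label{I}
I(\Gamma)=\sup\ \inf_{\theta_1<\dots<\theta_n<\theta_1+\pi}Q(\mu,\theta),\qquad
Q(\mu,\theta)=2\sum_{j<k}\mu_j\mu_k\frac{\ell_j\wedge\ell_k}{\sin(\theta_k-\theta_j)}.
\end{align}
The supremum is over $n\ge2$, vectors $\ell_1,\dots,\ell_n\in\Gamma\cup(-\Gamma)$ with $\ell_j\wedge\ell_k>0$ for $j<k$, and weights $\mu_j\ge0$ with $\sum\mu_j=1$. We let $\pi G(\Gamma)$ be the area of the \emph{minimal ellipse} of $\Gamma$, the smallest solid ellipse centered at the origin that contains it.
\end{defn}

\begin{thm}\label{main}
Let $d\ge1$, let $\kappa_1>0$ and $\kappa_2$ be real and continuous on $[0,T]$, and let $\Omega,\nu,E$ be as in Definition \ref{cost}. Set $\Gamma=\ell(E)$. Then $0<I(\Gamma)<\infty$ and
\begin{align*}
\gamma:=\lim_{R\to\infty}\frac{\log C(R)}{R^2}=\frac1{2I(\Gamma)}.
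\end{align*}
\end{thm}

The next theorem compares this with the exponent seen by Gaussians.

\begin{thm}\label{gauss}
Under the hypotheses of Theorem \ref{main}, $R^{-2}\log C_G(R)$ converges to $\gamma_G=1/(2G(\Gamma))$, and the following hold.
\begin{enumerate}[(a)]
\item $\gamma_G\le\gamma\le2\gamma_G$.
\item $\gamma=\gamma_G$ if and only if $\Gamma\cup(-\Gamma)$ contains the whole boundary of the minimal ellipse.
\item $\gamma=2\gamma_G$ if and only if there are $t_1,t_2\in E$, not conjugate, such that
\begin{align}\label{astroid}
|W(t_1,t)|^{2/3}+|W(t,t_2)|^{2/3}\le|W(t_1,t_2)|^{2/3}\quad\text{for all }t\in E.
\end{align}
In that case $\gamma=1/|W(t_1,t_2)|$. This never happens when $E$ is an interval.
\end{enumerate}
\end{thm}

Following \cite{waters}, we call the flow non-zero on $[0,T]$ if the trajectory with $x(0)=1$, $p(0)=0$ does not vanish there. Then $\Gamma$ misses a line through the origin, and (b) shows that $\gamma>\gamma_G$. In other words, some solutions hide exponentially better than all of the wavepackets in Definition \ref{cost}. For the simple harmonic oscillator we can say exactly by how much.

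\begin{thm}\label{harm}
In Theorem \ref{main} let $\kappa_1=\kappa_2=1/2$ and $E=[0,T]$. If $T\ge\pi$ then $\gamma=1/2$. For $b>1$ let $m=m(b)$ be the unique point of $(0,1)$ which maximizes
\begin{align*}
\int_0^m\sqrt{\frac{v(1-v)}{(m-v)(b-v)}}\,dv,
\end{align*}
and put
\begin{align}\label{Tb}
T(b)=\frac{2\sqrt{m(1-m)}}{\pi}\int_0^m\frac{\arsinh\sqrt{(m-v)/(b-m)}}{(m-v)\sqrt{v(1-v)}}\,dv.
\end{align}
Then $T(b)$ takes every value in $(0,\pi)$, and for $T=T(b)$ we have
\begin{align}\label{gb}
\gamma=\frac1{2\pi}\int_0^m\sqrt{\frac{b-v}{v(1-v)(m-v)}}\,dv.
\end{align}
\end{thm}
For this oscillator $\gamma_G=1/2$ as soon as $T\ge\pi/2$, whereas $\gamma>1/2$ until $T=\pi$. Theorem \ref{harm} is shown in Section \ref{apps}, where we also treat $n$ instants and the Caldirola--Kanai oscillator.

\section{Tail Estimates in One Dimension}\label{tails}
Until Section \ref{proofs} we work in $L^2(\R_y)$ with a parameter $\hbar\in(0,1]$, which will be $R^{-2}$. For $\ell\in\R^2$ and a compact set $\Gamma\subset\R^2$ let
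\begin{align*}
\hat\ell=\ell\cdot(y,\hbar D_y),\qquad N_\Gamma(\psi)=\sup_{\ell\in\Gamma}\|\one(|\hat\ell|>1)\psi\|.
\end{align*}
Let $\gamma^+(\Gamma)$ and $\gamma^-(\Gamma)$ be the upper and lower limits of $-\hbar\log\inf_{\|\psi\|=1}N_\Gamma(\psi)$ as $\hbar\to0$. They decrease when $\Gamma$ grows. Metaplectic conjugation and rescaling of $\hbar$ give
\begin{align}\label{inv}
\gamma^\pm(\lambda A\Gamma)=\lambda^{-2}\gamma^\pm(\Gamma),\qquad A\in SL_2(\R),\quad\lambda>0.
\end{align}

Let $H=\frac12((\hbar D_y)^2+y^2-\hbar)$. Its normalized eigenfunctions are the rescaled Hermite functions $h_k$, with $Hh_k=\hbar kh_k$. The group $U(s)=e^{-isH/\hbar}$ is $2\pi$-periodic. With $e_s=(\cos s,\sin s)$ we have $U(-s)yU(s)=\hat e_s$, so
\begin{align}\label{rot}
\|\one(|\hat\ell|>1)\psi\|=\|U(s)\psi\|_{L^2(|y|>r)}\quad\text{for }\ell=e_s/r.
\end{align}
We first show that exponentially small tails survive a small change of $\ell$.

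\begin{lem}\label{shear}
Given $K,M,\eta>0$ there is $\delta>0$ such that, whenever $|\ell_0\wedge\ell_1|\le M$, $|\tau|\le\delta$ and $\|\psi\|=1$,
\begin{align*}
\|\one(|\hat\ell_0+\tau\hat\ell_1|>1+\eta)\psi\|\le\|\one(|\hat\ell_0|>1)\psi\|+\|\one(|\hat\ell_1|>1)\psi\|+3e^{-K/\hbar}.
\end{align*}
\end{lem}
\begin{proof}
If $\ell_0\wedge\ell_1=0$ the operators commute and $\delta\le\eta$ suffices. Otherwise the pair is unitarily equivalent to $(y,\pm\hbar'D_y)$ with $0<\hbar'\le M\hbar$. After replacing $K$ by $MK$, it is enough to treat $(y,\hbar D_y)$ for all $\hbar>0$. The left side is then $\|V\psi\|_{L^2(|y|>1+\eta)}$ with $V=e^{-i\tau(\hbar D_y)^2/2\hbar}$.

Put $L=(K+1)/\eta$ and $B=1+L\sqrt{2K}$. Let $\chi$ be the convolution of $\one_{[-B,B]}$ with the Gaussian density of variance $\hbar L^2$. Then $0\le\chi\le1$, and $1-\chi\le e^{-K/\hbar}$ on $[-1,1]$, so
\begin{align*}
\|V(1-\chi(\hbar D_y))\psi\|\le\|\one(|\hbar D_y|>1)\psi\|+e^{-K/\hbar}.
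\end{align*}
The entire function $a(\xi)=e^{-i\tau\xi^2/2\hbar}\chi(\xi)$ satisfies, for real $\xi$,
\begin{align*}
\hbar\log|a(\xi\pm iL)|\le|\tau|L|\xi|+\frac12-\frac{(|\xi|-B)_+^2}{2L^2}\le\frac12+|\tau|LB+\frac{\tau^2L^4}2,
\end{align*}
which is at most $1$ if $\delta$ is small. Thus $\|e^{\pm Ly/\hbar}a(\hbar D_y)e^{\mp Ly/\hbar}\|\le e^{1/\hbar}$, and
\begin{align*}
\|\one_{|y|>1+\eta}\,a(\hbar D_y)\,\one_{|y|\le1}\|\le2e^{(1-L\eta)/\hbar}=2e^{-K/\hbar}.
\end{align*}
Finally $\|a(\hbar D_y)\one_{|y|>1}\psi\|\le\|\one_{|y|>1}\psi\|$. We add the three bounds.
\end{proof}

\begin{lem}\label{stab}
Let $\Gamma$ be compact and span $\R^2$, and let $K,\eta>0$. There is $\delta>0$ such that, if $\Gamma'\subset\Gamma$ is compact and $\delta$-dense in $\Gamma$, and $\ell$ is within $\delta$ of $\Gamma\cup\{0\}$, then
\begin{align*}
\|\one(|\hat\ell|>1+\eta)\psi\|\le3N_{\Gamma'}(\psi)+6e^{-K/\hbar},\qquad\|\psi\|=1.
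\end{align*}
Consequently
\begin{align}\label{finite}
\gamma^-(\Gamma)=\inf\{\gamma^-(\Gamma'):\Gamma'\subset\Gamma\text{ finite and spanning}\}.
\end{align}
\end{lem}
\begin{proof}
Choose $\ell_1,\ell_2\in\Gamma'$ within $\delta$ of a fixed basis contained in $\Gamma$. Then $\ell=\ell_0+\tau_1\ell_1+\tau_2\ell_2$ with $\ell_0\in\Gamma'\cup\{0\}$ and $\tau_j=O(\delta)$. We apply Lemma \ref{shear} twice, with $\sqrt{1+\eta}$ in place of $1+\eta$. Taking $\Gamma'$ finite and using \eqref{inv}, we get $(1+\eta)^2\gamma^-(\Gamma)\ge\min\{K,\gamma^-(\Gamma')\}$. Since $K$ and $\eta$ are arbitrary, \eqref{finite} follows.
\end{proof}

We will also need to control derivatives of the tails.

\begin{lem}\label{reg}
Let $\Gamma$ be compact and span $\R^2$, and let $K,\eta>0$. Suppose that unit vectors $\psi=\psi_\hbar$ satisfy $N_{(1+\eta)\Gamma}(\psi)\le e^{-K/\hbar}$ along a sequence $\hbar\to0$. Then there are finite Hermite sums $\tilde\psi$ with $\|\tilde\psi\|\to1$, and a neighborhood $V$ of $\Gamma\cup\{0\}$, such that $u(s)=U(s)\tilde\psi$ satisfies
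\begin{align}
&\|y^i(\hbar\partial_y)^ju(s)\|\le C_{ij},\label{schw}\\
&\|y^i(\hbar\partial_y)^ju(s)\|_{L^2(|y|>r)}\le C_{ijK'}e^{-K'/\hbar}\quad\text{if }e_s/r\in V,\label{small}
\end{align}
for all $i,j\ge0$ and all $K'<K$.
\end{lem}
\begin{proof}
Lemma \ref{stab}, applied to $(1+\eta)\Gamma$, gives $\|U(s)\psi\|_{L^2(|y|>r)}\le9e^{-K/\hbar}$ for $e_s/r$ in a bounded neighborhood $V_0$ of $\Gamma\cup\{0\}$. In particular this holds for all $s$ with some fixed $r=r_0$. Writing $\psi=\sum c_kh_k$ and averaging over $s$, we obtain
\begin{align*}
\sum_k|c_k|^2\|h_k\|^2_{L^2(|y|>r_0)}\le81e^{-2K/\hbar}.
\end{align*}
With $E_k=\hbar(k+\frac12)$ we have $\int y^2h_k^2=E_k$ and $\int y^4h_k^2\le3E_k^2$. By the Paley--Zygmund inequality, $\|h_k\|^2_{L^2(|y|>r_0)}\ge1/12$ when $E_k>2r_0^2$. Let $\tilde\psi$ be the part of $\psi$ with $E_k\le2r_0^2$. Then $\|\psi-\tilde\psi\|=O(e^{-K/\hbar})$, and \eqref{schw} follows from the action of the creation and annihilation operators on $h_k$.

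Choose $V$ and $\lambda>1$ with $\lambda V\subset V_0$. For $e_s/r\in V$ let $\chi$ vanish on $|y|\le r/\lambda$ and equal $1$ on $|y|\ge r$, with uniformly bounded derivatives. Then $\|\chi u(s)\|=O(e^{-K/\hbar})$, and $\chi u(s)$ satisfies \eqref{schw} to all orders. Interpolation gives \eqref{small}.
\end{proof}

\section{Construction of the Extremal Discs}\label{discs}
Let $Z=(x,\xi):\D\to\C^2$ be an odd holomorphic map of the unit disc. We set
\begin{align*}
F(s,\zeta)=e_s\cdot Z(\zeta),\qquad
\varphi_Z(\zeta)=\frac12\Im\left(\overline{x(\zeta)}\,\xi(\zeta)+\int_0^\zeta(\xi\,dx-x\,d\xi)\right).
\end{align*}
Subscripts $s,y,\theta,\zeta$ on functions denote derivatives. The pair $(F,F_s)$ is a rotation of $(x,\xi)$, so for every fixed $s$ we have $F_s\,dF-F\,dF_s=\xi\,dx-x\,d\xi$ and
\begin{align}\label{phiF}
\varphi_Z=\Im\int_0^\zeta F_s\,dF-\Im F\,\Re F_s.
\end{align}

\begin{defn}\label{ext}
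Let $\Gamma$ be compact and span $\R^2$. Suppose that
\begin{enumerate}
\item[(D1)] for each $\ell\in\R^2\setminus\{0\}$, the function $\ell\cdot Z$ takes every real value at most once in $\D$, counting multiplicity.
\end{enumerate}
Let $[0,Y(\ell))$ be the largest interval of this form consisting of values $y$ of $\ell\cdot Z$, and let $\zeta(\ell,y)$ be the corresponding point. Set $Y(0)=0$. We call $Z$ an \emph{extremal disc} for $\Gamma$, of \emph{height} $\gamma>0$, if in addition:
\begin{enumerate}
\item[(D2)] $Y$ is finite, and $Y\le1$ on $\Gamma$.
\item[(D3)] For each $\ell\ne0$, $\varphi_Z(\zeta(\ell,y))\to\gamma$ as $y\uparrow Y(\ell)$.
\item[(D4)] $Y=1$ on a compact spanning set $\Gamma_0\subset\Gamma$. Outside the cone $\R\Gamma_0$ the function $Y$ is smooth with a nonzero negative semidefinite Hessian, and $\Im Z(\zeta(\ell,y))\to0$ as $y\uparrow Y(\ell)$, locally uniformly in $\ell$.
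\end{enumerate}
\end{defn}
The definition is invariant under $(Z,\Gamma)\mapsto(AZ,(A^{-1})^{T}\Gamma)$ for $A\in SL_2(\R)$. The function $Y$ is even and homogeneous of degree one. We abbreviate $Y(e_s)$ to $Y(s)$, so that the condition on the Hessian reads $Y''+Y<0$.

For a real function $\phi(s,y)$ with $\phi_y\ne0$ define
\begin{align}\label{L}
\cL\phi=\phi_{ss}+2v\phi_{sy}+(v^2+\phi_y^2)\phi_{yy}-y\phi_y,\qquad v=-\phi_s/\phi_y.
\end{align}
Note that $\cL(-\phi)=-\cL\phi$. An extremal disc gives a solution of $\cL\varphi=0$ as follows. From now on $s\in\R/2\pi\mathbb Z$ in statements about compactness.

\begin{lem}\label{weight}
Let $Z$ be an extremal disc of height $\gamma$. Set $\varphi(s,y)=\varphi_Z(\zeta(e_s,y))$ on $\cO=\{0\le y<Y(s)\}$, and $\varphi=\gamma$ for $y\ge Y(s)$. After a change of $(Z,\Gamma)$ by $SL_2(\R)$, the following hold.
\begin{enumerate}[(i)]
\item $\cO$ is open in $\{y\ge0\}$. The function $\varphi$ is continuous on $\{y\ge0\}$, and smooth on $\cO$ with $\varphi=y^2/2+O(y^3)$. On $\cO\cap\{y>0\}$ we have $\varphi_y>0$ and $\cL\varphi=0$.
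\item $\gamma-\varphi=o(Y(s)-y)$ as $y\uparrow Y(s)$, locally uniformly for $e_s\notin\R\Gamma_0$.
\item Let $0<\gamma_1<\gamma$ and $\cK=\{y\ge0,\ \varphi\le\gamma_1\}$. For small $\epsilon>0$ there are smooth functions $\phi^\pm$ on $\cK$, converging uniformly to $\pm\varphi$ as $\epsilon\to0$, such that $\phi^+\ge\varphi$,
\begin{align*}
\phi^\pm=\pm\sqrt{1\pm\epsilon}\;y^2/2+O(y^3),
\end{align*}
and $\phi^\pm_y\ne0$, $\cL\phi^\pm>0$ on $\cK\cap\{y>0\}$.
\end{enumerate}
\end{lem}
\begin{proof}
The roots in (D1) are simple, so $\cO$ is open and $\zeta=\zeta(e_s,y)$ is smooth. Let
\begin{align*}
p=v+i\rho=F_s(s,\zeta(e_s,y)).
\end{align*}
Then $|\rho|=|\Im Z|$, and \eqref{phiF} gives $\varphi=\int_0^y\rho\,dy'$. If $\rho=0$ at some point, then $Z(\zeta)$ is real and is annihilated by some $\ell\neq0$. By (D1) this forces $\zeta=0$, so $y=0$. Since $\int_0^{Y(s)}\rho\,dy=\gamma>0$, we conclude that $\rho>0$ for $y>0$. The extended function $\varphi$ is lower semicontinuous by Fatou's lemma and equals its maximum outside $\cO$, so it is continuous. Statement (ii) follows from (D4).

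By (D1), $\ell\cdot Z'(0)\ne0$ for all real $\ell\ne0$, so $\Re Z'(0)\wedge\Im Z'(0)\ne0$. This determinant equals $|F_\zeta(s,0)|^2\rho_y(s,0)$ and is therefore positive. Using $SL_2(\R)$ we may assume that $Z'(0)$ is a positive multiple of $(1,i)$. Then $\rho=y+O(y^2)$.

Differentiating $F(s,\zeta)=y$ gives $\zeta_s+p\zeta_y=0$. Since $F_{ss}=-F$, we obtain the complex Burgers equation $p_s+pp_y=-y$. Its imaginary part is $\rho_s+(\rho v)_y=0$, whence $\varphi_s+v\varphi_y=0$. Its real part is $v_s+vv_y=\rho\rho_y-y$. Expanding $(\partial_s+v\partial_y)^2\varphi=0$ now gives $\cL\varphi=0$. This proves (i).

For an increasing function $g$, \eqref{L} and $\cL\varphi=0$ give
\begin{align*}
\cL(g(\varphi))=\tfrac12g'(\varphi)\rho\;\partial_y\left[(g'(\varphi)^2-1)\rho^2\right].
\end{align*}
The set $\cK$ is closed and contained in $\cO$. It is bounded because $\varphi$ is continuous and increases to $\gamma$ in $y$ for each $s$. For large $M$ we therefore have $M\rho^2+2\rho_y>0$ on $\cK$, so that $\partial_y(e^{M\varphi}\rho^2)>0$ for $y>0$. For (iii) take $\phi^\pm=\pm g_\pm(\varphi)$, where $g_\pm(0)=0$ and $g_\pm'(t)=(1\pm\epsilon e^{Mt})^{1/2}$.
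\end{proof}

For finite sets the discs are rational, and they come from a saddle point in \eqref{I}.

\begin{prop}\label{rational}
Every finite set $\Gamma$ spanning $\R^2$ has an extremal disc of height $1/(2I(\Gamma))$. Any maximizing weights in \eqref{I} give such a disc through \eqref{F} below.
\end{prop}
\begin{proof}
\emph{Step 1: the saddle point.} On each line through the origin we keep only a longest vector of $\Gamma$. This changes neither $I=I(\Gamma)$ nor the condition (D2). The infimum in \eqref{I} is upper semicontinuous in the weights, so the supremum is attained. Let $\ell_j=|\ell_j|e_{s_j}$, with $s_1<\dots<s_n<s_1+\pi$, be the vectors of positive weight. Here $n\ge2$.

The function $1/\sin$ is strictly convex on $(0,\pi)$ and blows up at both ends. Hence $Q(\mu,\cdot)$ has a minimizer $(\theta_j)$, unique up to translation, and all minimizing sequences converge to it after translation. We extend the indices by $s_{j+n}=s_j+\pi$ and $\theta_{j+n}=\theta_j+\pi$. The sums in \eqref{I} and below are unchanged when the range of indices is shifted.

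Write $\zeta=e^{-i\theta}$ with $\Im\theta<0$, and define $Z$ by
\begin{align}\label{F}
F(s,\theta)=\sum_{k=1}^n\beta_k\frac{\sin(s_k-s)}{\sin(\theta_k-\theta)},\qquad\beta_k=\frac{\mu_k|\ell_k|}{I}.
\end{align}
This is an odd rational function of $\zeta$, holomorphic in $\D$ and real on the unit circle.

\emph{Step 2: condition (D1).} Fix $s$. The function $F(s,\cdot)$ has degree $2n'$, where $n'\geq1$ is the number of nonzero terms, and its poles are simple and lie on the circle. The signs of the coefficients $\sin(s_k-s)$ change exactly twice around the circle. So $F$ takes every real value on each of $2n'-2$ arcs between consecutive poles. The roots of $F=y$ are symmetric with respect to the circle, so at most one lies in $\D$. This step uses only that $\beta_k>0$ and that the $s_k$ and $\theta_k$ are ordered.

\emph{Step 3: the function $Y$.} Let $J_s=(\theta_j,\theta_{j+1})$ if $s_j<s<s_{j+1}$, and $J_{s_j}=(\theta_{j-1},\theta_{j+1})$. On $J_s$ every nonzero term of \eqref{F} is positive with positive second derivative, and $F\to+\infty$ at both ends. Let $\theta(s)$ be the minimum point. The terms of $Q$ which contain $\theta_j$ add up to $2I\mu_j|\ell_j|F(s_j,\theta_j)$, so $\theta(s_j)=\theta_j$. It follows that
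\begin{align}\label{signs}
F_\theta(s_j,\theta)>0>F_\theta(s_{j+1},\theta),\qquad\theta_j<\theta<\theta_{j+1}.
\end{align}
As a function of $s$, $F_\theta$ is a linear combination of $\cos s$ and $\sin s$. By \eqref{signs}, for such $\theta$ it has a single zero modulo $\pi$, which is simple and lies in $(s_j,s_{j+1})$. Hence the only critical points of $F(s,\cdot)$ on the circle are $\theta(s)$ and $\theta(s)+\pi$.

As $y\uparrow Y(s)$, the root $\zeta(e_s,y)$ leaves every compact subset of $\D$. It cannot approach a pole, since near a pole $1/F$ is univalent and is real only on the circle. At any other limit point the root merges with its reflection, so this point is critical. Since $y>0$, the root converges to $\theta(s)$, and
\begin{align*}
Y(s)=\min_{\theta\in J_s}F(s,\theta).
\end{align*}
For $s_j<s<s_{j+1}$ this is smooth, and $Y''+Y=-F_{s\theta}^2/F_{\theta\theta}<0$. The convergence of the root is locally uniform there, because for $y$ slightly below $Y(s)$ the double root splits into two roots off the circle. Hence $\Im Z\to0$ locally uniformly.

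\emph{Step 4: conditions (D2) and (D4).} Let $\ell=|\ell|e_s\in\Gamma$, and increase its weight by $\epsilon$ without renormalizing. Let $\theta^\epsilon_k$ be the new minimizing angles, and let $\vartheta^\epsilon$ be the angle attached to $\ell$. By homogeneity in the weights,
\begin{align*}
Q(\mu,\theta^\epsilon)+2\epsilon\sum_{k:\,\ell_k\ne\pm\ell}\mu_k\frac{\ell\wedge\ell_k}{\sin(\theta_k^\epsilon-\vartheta^\epsilon)}\le(1+\epsilon)^2I.
\end{align*}
The first term is at least $I$, and the terms of the sum are positive. So $\theta^\epsilon_k\to\theta_k$ after translation, and the sum is at most $I+\epsilon I/2$. A limit point $\vartheta$ of $\vartheta^\epsilon$ then lies in $J_s$ and satisfies $|\ell|F(s,\vartheta)\le1$. Thus $Y(\ell)\le1$. Moreover $\sum\mu_jY(\ell_j)=Q(\mu,\theta)/I=1$, so $Y(\ell_j)=1$ for every $j$. This proves (D2), and (D4) with $\Gamma_0=\Gamma\cap\{\pm\ell_1,\dots,\pm\ell_n\}$.

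\emph{Step 5: the height.} For $s=s_j$ and $\theta$ near $\theta_j$ we have
\begin{align*}
F=|\ell_j|^{-1}+O((\theta-\theta_j)^2),\qquad F_s=\frac{\beta_j}{\theta-\theta_j}+O(1).
\end{align*}
The function $F_sF_\theta-FF_{s\theta}$ does not depend on $s$, is $\pi$-periodic in $\theta$, and vanishes at $\pm i\infty$. Comparing principal parts, it equals $I^{-1}\sum_j\mu_j\sin^{-2}(\theta-\theta_j)$. Since $\cot\theta\to i$ as $\theta\to-i\infty$,
\begin{align*}
\int_0^\zeta F_s\,dF=\frac12FF_s-\frac1{2I}\sum_{j=1}^n\mu_j\left(\cot(\theta-\theta_j)-i\right).
\end{align*}
The imaginary part is $1/(2I)$ for real $\theta$ away from the poles. The left side is regular at $\theta(s)$, also when $s=s_j$. Now \eqref{phiF} gives (D3) with $\gamma=1/(2I)$.
\end{proof}

\section{Carleman Estimates and the Height of an Extremal Disc}\label{carleman}
The goal of this section is the following.
\begin{prop}\label{core}
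If a compact spanning set $\Gamma$ has an extremal disc of height $\gamma$, then $\gamma^+(\Gamma)=\gamma^-(\Gamma)=\gamma$.
\end{prop}
We work on the cylinder $(\R/2\pi\mathbb Z)_s\times\R_y$ with the operator $P=\hbar D_s+H$. For a real weight $\phi$ we have $P_\phi=e^{\phi/\hbar}Pe^{-\phi/\hbar}=\mathsf A+i\mathsf B$, where
\begin{align*}
\mathsf A=P-\tfrac12\phi_y^2,\qquad\mathsf B=\phi_s+\tfrac12(\phi_y\hbar D_y+\hbar D_y\phi_y)
\end{align*}
are symmetric. For compactly supported $f\in H^2$,
\begin{align}\label{ident}
\|P_\phi f\|^2=\|\mathsf Af\|^2+\|\mathsf Bf\|^2+\langle i[\mathsf A,\mathsf B]f,f\rangle.
\end{align}
The operator $\hbar^{-1}i[\mathsf A,\mathsf B]$ is the semiclassical Weyl quantization in $(y,\xi)$ of
\begin{align}\label{bracket}
\phi_{ss}+2\xi\phi_{sy}+(\xi^2+\phi_y^2)\phi_{yy}-y\phi_y.
\end{align}

Let $w=w_\hbar$ be functions on the cylinder, defined along a sequence $\hbar\to0$. We write $\|w\|_{1,V}=\|w\|_{L^2(V)}+\|\hbar w_y\|_{L^2(V)}$ and define the \emph{decay rate} of $w$ at a point $X$ by
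\begin{align*}
\Phi(X)=\sup\{a\in\R:\|w\|_{1,V}=O(e^{-a/\hbar})\text{ for some neighborhood $V$ of $X$}\}.
\end{align*}
It is lower semicontinuous. If $\phi$ is continuous and $\Phi>\phi$ on a compact set, then a finite covering shows that $e^{\phi/\hbar}w$ and $e^{\phi/\hbar}\hbar w_y$ are exponentially small in $L^2$ of that set.

\begin{lem}\label{max}
Suppose that $w\in H^2$ and $Pw=0$ in a fixed neighborhood of $X_0$. Let $\phi$ be smooth near $X_0$, with $\phi_y\ne0$ and $\cL\phi>0$ at $X_0$. Then $\Phi-\phi$ does not have a finite local minimum at $X_0$.
\end{lem}
\begin{proof}
Suppose it does. Adding a constant to $\phi$ and subtracting $|X-X_0|^4$, we may assume that $\Phi(X_0)=\phi(X_0)$ and that $\Phi>\phi$ on the rest of a small closed disc $V$ about $X_0$, on which $\phi_y\ne0$ and $\cL\phi>0$.

Let $b=\phi_s+\xi\phi_y$ be the symbol of $\mathsf B$. By \eqref{L}, the expression \eqref{bracket} equals $\cL\phi+c_1b+c_2b^2$ with smooth $c_j(s,y)$. Its quantization is $\cL\phi+c_1\mathsf B+\mathsf Bc_2\mathsf B$, plus multiplication by a function of size $O(\hbar)$. For $f$ supported in $V$ and small $\hbar$, \eqref{ident} gives
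\begin{align*}
\|P_\phi f\|^2\ge(1-C\hbar)\|\mathsf Bf\|^2+\hbar(c-C\hbar)\|f\|^2-C\hbar\|\mathsf Bf\|\|f\|\ge c'\hbar\|f\|_{1,V}^2.
\end{align*}
Take $f=e^{\phi/\hbar}\chi w$, where $\chi$ is supported in $V$ and equals $1$ near $X_0$. Then $P_\phi f=e^{\phi/\hbar}[P,\chi]w$ involves only $w$ and $\hbar w_y$ on a compact set where $\Phi>\phi$, so it is exponentially small. Hence $\Phi(X_0)>\phi(X_0)$, a contradiction.
\end{proof}

In both halves of the proof we normalize $Z$ and $\Gamma$ as in Lemma \ref{weight}, which is allowed by \eqref{inv}.

\begin{proof}[Proof that $\gamma^+(\Gamma)\le\gamma$]
Otherwise there are $K>\gamma$ and $\eta>0$ for which Lemma \ref{reg} applies. Let $u$ be the solutions it provides and let $\Phi\ge0$ be their decay rate. Since $u(s+\pi,-y)=u(s,y)$, it suffices to consider $y\ge0$. Let $\Sigma=\{s:e_s\in\R\Gamma_0\}$. By \eqref{small}, and because $Y=1$ on $\Gamma_0$, there is $y_*$ such that
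\begin{align}\label{outer}
\Phi\ge K\quad\text{on}\quad\{y\ge y_*\}\cup\{s\in\Sigma,\ y\ge Y(s)\},
\end{align}
and the norm of $u$ on $|y|\ge y_*$ tends to zero. Its total norm does not, so $\Phi$ vanishes somewhere. Therefore $\Phi-\varphi$ has a finite minimum $m_0\le0$ on $\{y\ge0\}$. The set $\cM$ of minimum points is compact and does not meet the set in \eqref{outer}.

\emph{Step 1: $\cM\subset\cO$.} If not, the compact set $\cM\setminus\cO$ has a point over some component $(a,b)$ of $\R\setminus\Sigma$. We have $b-a<\pi$ because $\Gamma_0$ spans. Choose $a<a'<b'<b$ so that all points of $\cM\setminus\cO$ over $[a,b]$ lie over $(a',b')$. Choose $y^*$ greater than $y_*$ and $\max_{[a',b']}Y$. Put
\begin{align*}
\mathcal R=\{a'\le s\le b',\ Y(s)\le y\le y^*\},\qquad\phi=\gamma+\epsilon\,\frac{y-Y(s)}{\cos(s-\frac{a+b}2)}.
\end{align*}
We have $\phi_{yy}=0$, and every level curve $y=c(s)$ of $\phi$ satisfies $c''+c=Y''+Y$. Differentiating $\phi$ twice along this curve gives $\cL\phi=-\phi_y(Y''+Y)>0$.

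On the top and the two lateral sides of $\mathcal R$ we have $\Phi-\gamma>m_0$. For small $\epsilon>0$, the minimum of $\Phi-\phi$ on $\mathcal R$, which is at most $m_0$, is therefore attained at a point $X_0$ not on these three sides. Just below the curve $y=Y(s)$ we have $\phi\le\varphi$ by Lemma \ref{weight}(ii), and hence $\Phi-\phi\ge m_0$. So $X_0$ is a local minimum on the cylinder, contrary to Lemma \ref{max}.

\emph{Step 2: decay faster than the ground state.} By Step 1 there is $\gamma_1<\gamma$ with $\varphi<\gamma_1$ on $\cM$. Take $\cK$ and $\phi^+$ from Lemma \ref{weight}(iii). For small $\epsilon$, the minimum of $\Phi-\phi^+$ on $\cK$ is not attained on $\{\varphi=\gamma_1\}$. By Lemma \ref{max} it is attained on $y=0$, where $\Phi-\phi^+\ge0$. Thus $\Phi\ge\phi^+\ge\varphi$ on $\cK$. In particular $m_0=0$, and $\Phi\ge\varphi>0$ for all $y>0$.

\emph{Step 3: the uncertainty principle.} Fix $1<\lambda<\sqrt{1+\epsilon}$ and let $\phi=\lambda y^2/2$. By Step 2 and symmetry, $\Phi>\phi$ on $0<|y|\le2y_1$ for some $y_1>0$. Let $f=\chi(y)e^{\phi/\hbar}u$, where $\chi=1$ on $|y|\le y_1$ and $\chi=0$ on $|y|\ge2y_1$. Then $P_\phi f$ is exponentially small. For this weight \eqref{bracket} equals $\lambda\xi^2+(\lambda^3-\lambda)y^2$. By \eqref{ident} and Heisenberg's inequality,
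\begin{align*}
\|P_\phi f\|^2\ge\hbar\lambda\|\hbar f_y\|^2+\hbar(\lambda^3-\lambda)\|yf\|^2\ge c\hbar^2\|f\|^2.
\end{align*}
So the norm of $u$ tends to zero on $|y|\le y_1$. It also does so on $y_1\le|y|\le y_*$, where $\Phi>0$, and on $|y|\ge y_*$. This contradicts $\|u(s)\|\to1$.
\end{proof}

\begin{proof}[Proof that $\gamma^-(\Gamma)\ge\gamma$]
Otherwise \eqref{finite} gives a finite $\Gamma'\subset\Gamma\setminus\{0\}$ and numbers $0<K<\gamma_1<\gamma$ such that, along a sequence $\hbar\to0$, we have $N_{\Gamma'}(\psi)\ge e^{-K/\hbar}\|\psi\|$ for all $\psi$. Let $\cK=\{y\ge0,\ \varphi\le\gamma_1\}$. Write $\Gamma'\cup(-\Gamma')=\{e_{s_j}/r_j\}$ and $r=\min r_j$. By (D2), $r_j\ge Y(s_j)$.

\emph{Step 1: a control.} By \eqref{rot}, the map $\psi\mapsto(\one_{y>r_j}U(s_j)\psi)_j$ is bounded below by $e^{-K/\hbar}$. By duality there are $g_j$, supported in $[r_j,\infty)$, with
\begin{align*}
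\sum_jU(-s_j)g_j=h_0,\qquad\|g_j\|\le e^{K/\hbar}.
\end{align*}
Let $\chi(s)$ be a fixed smooth function of integral one supported near $s=0$. Set
\begin{align*}
f(s,y)=2\pi\sum_j\chi(s-s_j)g_j(y)=\sum_{k\in\mathbb Z}f_k(y)e^{-iks}.
\end{align*}
If the support of $\chi$ is small, then $f$ vanishes near $\cK$. We have $f_k=\chi_k\sum_je^{iks_j}g_j$, where $\chi_k=\int\chi e^{iks}ds$ decreases rapidly. Hence $\langle f_0,h_0\rangle=1$, and $\langle f_k,h_k\rangle=0$ for $k\ge1$.

\emph{Step 2: a periodic solution.} We define $w=\sum w_k(y)e^{-iks}$ one mode at a time.

For $k\ge1$, the equation $(H-\hbar k)\tilde w_k=f_k$ has a solution with $\|\tilde w_k\|\le\hbar^{-1}\|f_k\|$. On $y<r$ it is a square integrable solution of the homogeneous equation, so it equals $ch_k$ there. Half of the mass of $h_k$ lies in $y<0$, so $|c|\le\sqrt2\|\tilde w_k\|$. We put $w_k=\tilde w_k-ch_k$, which vanishes for $y<r$.

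For $k=0$, let $w_0$ be the odd $L^2$ solution of $Hw_0=f_0(y)-f_0(-y)$. Green's formula gives $1=\int_0^\infty h_0Hw_0\,dy=\frac12\hbar^2h_0(0)w_0'(0)$, and so
\begin{align}\label{w0}
w_0(y)=2\pi^{1/4}\hbar^{-7/4}e^{-y^2/2\hbar}\int_0^ye^{t^2/\hbar}\,dt,\qquad|y|<r.
\end{align}

For $k\le-1$, let $w_k=(H-\hbar k)^{-1}f_k$. On $y<r$ it is a multiple of the solution $q$ of $\hbar^2q''=(y^2+\hbar(2|k|-1))q$ which decays at $-\infty$. We may take $q$ positive, increasing and convex. Moreover
\begin{align*}
\left(e^{y^2/2\hbar}(\hbar q'-yq)\right)'=(2|k|-2)e^{y^2/2\hbar}q\ge0.
\end{align*}
Thus $\hbar q'\ge yq$ for $y\ge0$, and $e^{-y^2/2\hbar}q$ is increasing there.

In all cases $\|w_k\|\le C\hbar^{-1}\|f_k\|$, and the equation gives $\|\hbar w_k'\|\le C(1+|k|)\hbar^{-1}\|f_k\|$. So $w$ is locally in $H^2$, $Pw=0$ near $\cK$, and the decay rate of $w$ satisfies $\Phi\ge-K$.

\emph{Step 3: growth away from $y=0$.} We claim that for $0<y_1<r$,
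\begin{align}\label{growth}
\min_s\Phi(s,y_1)+\frac{y_1^2}2\le\min\left\{0,\ \min_s\Phi(s,0)\right\}.
\end{align}
Suppose that $\Phi>a$ on the circle $y=y_1$. Then $\sum_k\|w_k\|^2_{L^2(y_1,y_1+\delta)}=O(e^{-2a/\hbar})$ for all small $\delta>0$. The term $k=0$ and \eqref{w0} show that $a+y_1^2/2\le0$. For $k\le-1$ and $|y|\le\delta<y_1/2$, the properties of $q$ give
\begin{align*}
|w_k(y)|+|w_k'(y)|\le(1+\delta^{-1})|w_k(2\delta)|\le C_\delta\,e^{(4\delta^2-y_1^2)/2\hbar}\|w_k\|_{L^2(y_1,y_1+\delta)}.
\end{align*}
On the same interval $|w_0|+|w_0'|=O(e^{\delta^2/\hbar})$, and $w_k=0$ for $k\ge1$. Letting $\delta\to0$, we find $\Phi(s,0)\ge\min\{0,a+y_1^2/2\}=a+y_1^2/2$. This proves \eqref{growth}.

Now take $\phi^-$ from Lemma \ref{weight}(iii), with $\epsilon$ so small that $-\phi^->K$ on $\{\varphi=\gamma_1\}$. Then $\Phi-\phi^->0$ on that set. For small $y_1$ the circle $y=y_1$ lies in $\cK$, and $-\phi^-<y_1^2/2$ on it. By \eqref{growth}, the minimum of $\Phi-\phi^-$ on $\cK$ is negative and is smaller than every value on $y=0$. It is finite, and it must be attained in the interior of $\cK$. This contradicts Lemma \ref{max} and completes the proof of Proposition \ref{core}.
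\end{proof}

\section{Proof of Theorems \ref{main} and \ref{gauss}}\label{proofs}
Propositions \ref{rational} and \ref{core} give $\gamma^\pm(\Gamma')=1/(2I(\Gamma'))$ for finite spanning sets $\Gamma'$. By definition $I(\Gamma)$ is the supremum of $I(\Gamma')$ over such subsets of $\Gamma$. Monotonicity of $\gamma^+$ and \eqref{finite} now give
\begin{align}\label{oned}
\gamma^+(\Gamma)=\gamma^-(\Gamma)=\frac1{2I(\Gamma)}
\end{align}
for every compact spanning set $\Gamma$. Clearly $I(\Gamma)>0$. Testing with $\psi=h_0$ shows that $\gamma^-(\Gamma)>0$, so $I(\Gamma)<\infty$.

\begin{proof}[Proof of Theorem \ref{main}]
Put $\gamma=1/(2I(\Gamma))$, $\hbar=R^{-2}$ and $x=Ry$. The operator in \eqref{egorov} becomes $R\,\ell(t)\cdot(y_j,\hbar D_{y_j})$.

\emph{The upper bound.} Let $d=1$ and $\|\psi\|=1$, and let $\varepsilon^2=\int\|\one(|\hat\ell(t)|>1)\psi\|^2\,d\nu(t)$. Fix $\eta>0$ and $K>(1+\eta)^2\gamma$, and take $\delta$ from Lemma \ref{stab}. Cover $E$ by finitely many nonempty relatively open sets whose images under $\ell$ have diameter at most $\delta$. Each has positive measure, so each contains a time at which the integrand is at most $C_\delta^2\varepsilon^2$. These times give a $\delta$-dense set $\Gamma'\subset\Gamma$, and hence
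\begin{align*}
N_{\Gamma/(1+\eta)}(\psi)\le3C_\delta\varepsilon+6e^{-K/\hbar}.
\end{align*}
By \eqref{oned} and \eqref{inv}, $\limsup R^{-2}\log C(R)\le(1+\eta)^2\gamma$, and we let $\eta\to0$. For $d>1$ we rotate so that $e$ is the first basis vector. The observed set then contains $\{|x_1|>R\}$, and we apply the one dimensional inequality in the first variable.

\emph{The lower bound.} We may take $\Omega$ to be the unit ball. By \eqref{egorov}, the inequality \eqref{obs} in dimension $d$ implies the same inequality outside a cylinder in dimension $d+1$, and hence outside a ball. So it is enough to treat odd dimensions $d=2k+1$.

Let $0<K<\gamma$. By \eqref{oned}, Lemma \ref{reg} applies along any sequence $\hbar\to0$ if $\eta$ is small. The even and odd parts of $u$ both satisfy \eqref{schw} and \eqref{small}, and we keep the larger one. If it is odd, we apply the creation operator $y-\hbar\partial_y$, which is bounded below by $\sqrt{2\hbar}$. After multiplying by a phase depending only on $s$, we have an even solution of $i\hbar u_s=H_1u$ which satisfies \eqref{schw}, \eqref{small} and $\|u(s)\|\ge c\hbar^{1/2}$. Here
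\begin{align*}
H_d=\tfrac12\left(-\hbar^2\partial_r^2-\hbar^2(d-1)\mathcal D+r^2\right),\qquad\mathcal D=r^{-1}\partial_r,
\end{align*}
is the radial harmonic oscillator in $\R^d$.

The identities $\mathcal DH_d=H_{d+2}\mathcal D+1$ and $H_d=H_{d+2}+\hbar^2\mathcal D$ show that $\hbar\cos s\,\mathcal D+i\sin s$ takes radial solutions in dimension $d$ to radial solutions in dimension $d+2$. Thus
\begin{align*}
v=(\hbar\cos s\,\mathcal D+i\sin s)^ku
\end{align*}
is a radial Schwartz solution in $\R^{2k+1}$. Its norm does not depend on $s$, and $v=i^ku$ at $s=\pi/2$. Since $\|u\|_{L^\infty}\le C\hbar^{-1/2}$ by \eqref{schw}, at least half of the mass of $u$ lies in $|y|>c\hbar^2$. So $\|v\|_{L^2(\R^d)}$ is bounded below by a power of $\hbar$. On the other hand, \eqref{small} shows that the $L^2(\R^d)$ norm of $v(s)$ on $|y|>r$ is $O(e^{-K'/\hbar})$ for every $K'<K$, uniformly for $e_s/r\in\Gamma$. We take $u_0(x)=v(0,|x|/R)$ in \eqref{obs} and use \eqref{egorov} together with the $d$ dimensional form of \eqref{rot}. This gives $\liminf R^{-2}\log C(R)\ge K$, and we let $K\uparrow\gamma$.
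\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}]
For a Gaussian wavepacket, $|u(t)|^2$ is a multiple of a translate of $\exp(-|x|^2/(\ell(t)\cdot A\ell(t)))$. Here $A$ is twice the covariance matrix of $(x_1,D_{x_1})$ in the state $u_0$. As $z$ varies, $A$ runs over all positive definite matrices of determinant one. By definition $G=G(\Gamma)=\min_A\max_\Gamma\ell\cdot A\ell$. A centered packet with the optimal $A$ gives $\liminf R^{-2}\log C_G\ge1/(2G)$.

For the converse, note that translation can only increase the mass of a centered Gaussian outside a symmetric slab. Also, the matrices $A/\max_\Gamma\ell\cdot A\ell$ are bounded because $\Gamma$ spans. Hence the times with $\ell(t)\cdot A\ell(t)\ge(1-\eta)G$ have $\nu$-measure at least $c_\eta>0$, uniformly in $A$. This gives the matching upper bound, so $\gamma_G=1/(2G)$.

Both $I$ and $G$ are invariant under $SL_2(\R)$ and homogeneous of degree two. We may therefore assume that the minimal ellipse is the unit disc, so that $G=1$.

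(a) Since $C_G\le C$, we have $\gamma_G\le\gamma$, that is, $I\le1$. By John's theorem \cite{john} there are pairwise nonparallel unit vectors $e_{s_j}\in\Gamma\cup(-\Gamma)$ and weights $\mu_j>0$ with $\sum\mu_j=1$ and $\sum\mu_je^{2is_j}=0$. For all admissible angles,
\begin{align}\label{john}
Q(\mu,\theta)\ge\sum_{j,k}\mu_j\mu_k|\sin(s_k-s_j)|\ge\sum_{j,k}\mu_j\mu_k\sin^2(s_k-s_j)=\frac12.
\end{align}
Hence $I\ge1/2$ and $\gamma\le2\gamma_G$.

(b) Take $\ell_j=e_{\pi j/n}$ and $\mu_j=1/n$. By uniqueness and cyclic symmetry the minimizing angles are equally spaced, so
\begin{align}\label{regular}
\inf_\theta Q(\mu,\theta)=1-\frac1n.
\end{align}
Hence $I=1$ if $\Gamma\cup(-\Gamma)$ contains the unit circle.

Conversely, let $I=1$ and take a maximizing sequence in \eqref{I}. Let $\sigma$ be a weak limit of the measures $\sum\mu_j|\ell_j|\delta_{s_j}$ on $\R/\pi\mathbb Z$. Its mass is at most one. For a smooth real $\pi$-periodic $g$ and small $\epsilon$, we test with $\theta_j=s_j+\epsilon g(s_j)$. The resulting kernel extends to a positive continuous function on the torus, so
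\begin{align*}
\iint\frac{\sin(s-s')}{\sin(s-s'+\epsilon g(s)-\epsilon g(s'))}\,d\sigma(s)\,d\sigma(s')\ge1.
\end{align*}
At $\epsilon=0$ this shows that $\sigma$ has mass one. Thus $\sum\mu_j|\ell_j|\to1$, and $\sigma$ is supported on $\{s:e_s\in\Gamma\cup(-\Gamma)\}$. Differentiating at $\epsilon=0$ gives
\begin{align*}
\iint\cot(s-s')(g(s)-g(s'))\,d\sigma(s)\,d\sigma(s')=0,
\end{align*}
and by linearity this holds for complex $g$. With $g=e^{2iks}$ and $\sigma_k=\int e^{2iks}d\sigma$ it reads $\sigma_k+\sum_{j=1}^{k-1}\sigma_j\sigma_{k-j}=0$. By induction $\sigma_k=0$ for all $k\ge1$. So $\sigma$ is the uniform measure, and its support is the whole circle.

(c) Consider first a set of two vectors with $\ell_1\wedge\ell_2>0$. The saddle point is $\mu=(\frac12,\frac12)$, $\theta=(0,\frac\pi2)$, and $I=\frac12\ell_1\wedge\ell_2$. For $\ell=a\ell_1+b\ell_2$, the disc \eqref{F} satisfies
\begin{align}\label{two}
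\ell\cdot Z=\frac a{\cos\theta}+\frac b{\sin\theta},\qquad Y(\ell)=\left(|a|^{2/3}+|b|^{2/3}\right)^{3/2}.
\end{align}
With $\ell_j=\pm\ell(t_j)$, condition \eqref{astroid} says that $Y\le1$ on $\Gamma$. If it holds, this disc is extremal for $\Gamma$, and $\gamma=1/|W(t_1,t_2)|$ by Proposition \ref{core}. A centered ellipse containing $\ell_1$ and $\ell_2$ has area at least $\pi|\ell_1\wedge\ell_2|$. So $2\gamma_G\le\gamma$, and equality follows from (a).

Conversely, if $I=1/2$, the second inequality in \eqref{john} is an equality. The vectors $e_{s_j}$ are then pairwise orthogonal, so there are two of them, with equal weights. These weights are maximizing for every finite subset of $\Gamma\cup(-\Gamma)$ which contains the two vectors. Proposition \ref{rational} gives $Y\le1$ on each such subset, and by \eqref{two} this is \eqref{astroid}.

Finally, as $t\to t_1$ the first term in \eqref{astroid} is of order $|t-t_1|^{2/3}$, while the second differs from the right side by $O(|t-t_1|)$. So \eqref{astroid} forces $t_1$ to be isolated in $E$.
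\end{proof}

\section{Applications}\label{apps}
We begin with the simple harmonic oscillator, for which $\ell(t)=e_t$.

\begin{proof}[Proof of Theorem \ref{harm}]
For $T\ge\pi$ the result follows from Theorem \ref{gauss}(b). For $T<\pi$ we rotate $\Gamma$ to $\{e_s:|s|\le T/2\}$ and write down an extremal disc.

\emph{Step 1: the parameters.} Fix $b>1$ and let $f(v)=v\sqrt{(1-v)/(b-v)}$. The square root is decreasing and concave, so $f$ is strictly concave on $[0,1]$. The integral to be maximized is $\pi\mathcal H(m)$, where
\begin{align*}
\mathcal H(m)=\frac1\pi\int_0^1\frac{f(mw)\,dw}{\sqrt{w(1-w)}}.
\end{align*}
This is strictly concave, $\mathcal H'(0)>0$, and $\mathcal H'(m)\to-\infty$ as $m\to1$. So $m=m(b)$ is well defined, depends continuously on $b$, and satisfies $\mathcal H'(m)=0$. Write $m=\sin^2\theta_0$ with $0<\theta_0<\pi/2$.

Let $g(\theta)=\arsinh\sqrt{(m-\sin^2\theta)_+/(b-m)}$. Let $\Psi$ be the even holomorphic function of $\zeta=e^{-i\theta}$ which is real at $0$, continuous on $\overline\D$, and has real part $g$ on the circle. On the arc $|\theta|\le\theta_0$ we have $\Psi=g-i\sigma$, where
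\begin{align*}
\sigma(\theta)=\frac1\pi\,\mathrm{p.v.}\!\int_{-\theta_0}^{\theta_0}g(\theta')\cot(\theta-\theta')\,d\theta'.
\end{align*}
The function $\sigma$ is odd, and the substitution $v=\sin^2\theta'$ shows that $2\sigma(\theta_0)=T(b)$. With $u=\sin^2\theta$, the same substitution gives
\begin{align}\label{sigma}
\sigma'(\theta)=\frac1\pi\,\mathrm{p.v.}\!\int_0^m\frac{f(v)}{v-u}\frac{dv}{\sqrt{v(m-v)}}=\frac1\pi\int_0^m\frac{f(v)-f(u)}{v-u}\frac{dv}{\sqrt{v(m-v)}}.
\end{align}
Here we used that the principal value vanishes when $f$ is constant. The last expression shows that $\sigma$ continues analytically past $\pm\theta_0$. It is strictly decreasing in $u$ by concavity, and an integration by parts shows that its value at $u=m$ is $2\mathcal H'(m)=0$. Hence
\begin{align*}
0<\sigma'\le f'(0)=b^{-1/2}\ \text{ on }(-\theta_0,\theta_0),\qquad\sigma'(\pm\theta_0)=0.
\end{align*}
In particular $0<T(b)<\pi/\sqrt b$. As $b\to1$ we have $f'\to1$ locally uniformly on $[0,1)$, which forces $m\to1$. Then $\sigma'\to1$ pointwise on $(-\pi/2,\pi/2)$ by \eqref{sigma}, so $T(b)\to\pi$. By continuity $T(b)$ takes every value in $(0,\pi)$. From now on $T=T(b)$.

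\emph{Step 2: the disc.} Let $\Delta=\sqrt{m-\sin^2\theta}$, with the branch
\begin{align*}
1/\Delta=2\zeta\left(1+(4m-2)\zeta^2+\zeta^4\right)^{-1/2}
\end{align*}
that is positive at $\zeta=1$. Define the odd holomorphic map $Z$ by
\begin{align*}
F(s,\cdot)=\sqrt{b-m}\;\frac{\sinh(\Psi+is)}{\Delta}.
\end{align*}
On the arc $J=(\theta_0,\pi-\theta_0)$ both $\Psi$ and $\Delta$ are imaginary, so $F$ is real. On the arc $|\theta|<\theta_0$, and by analytic continuation at the points of $\D$ near its closure,
\begin{align}\label{wall}
F=\cos(s-\sigma)+i\rho\sin(s-\sigma),\qquad\rho=\frac{\sqrt{b-\sin^2\theta}}{\Delta}.
\end{align}
The two opposite arcs are obtained by oddness. Since $F=O(1/\Delta)$ belongs to the Hardy space $H^1$, the Schwarz formula gives
\begin{align}\label{schwarz}
F(s,\theta)=\frac1\pi\int_{-\theta_0}^{\theta_0}\frac{\sin(\sigma(\theta')-s)}{\sin(\theta'-\theta)}\,\rho(\theta')\,d\theta'.
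\end{align}
The function $\sigma$ is increasing and its range has length $T<\pi$. So \eqref{schwarz} is a nonconstant locally uniform limit of sums of the form \eqref{F}. Step 2 of Proposition \ref{rational} and Hurwitz's theorem give (D1).

Near $\theta_0$, \eqref{wall} is meromorphic in the local coordinate $\Delta$, and $\sigma=T/2+O(\Delta^4)$. Therefore
\begin{align}\label{corner}
F(T/2,\cdot)=1+O(\Delta^3),\qquad F_s(T/2,\cdot)=O(1/\Delta).
\end{align}
For $s\not\equiv T/2$ modulo $\pi$, $F$ has a simple pole in $\Delta$. It is then real near the pole only for imaginary $\Delta$, and so at no nearby point of $\D$. The other three endpoints are symmetric to this one.

For $T/2\le s\le\pi-T/2$, \eqref{schwarz} shows that $F>0$ and $F_{\theta\theta}>0$ on $J$. If $s$ is not an endpoint, $F\to+\infty$ at both ends of $J$. By \eqref{corner} and convexity, $F_\theta(T/2,\cdot)>0>F_\theta(\pi-T/2,\cdot)$ on $J$. As after \eqref{signs}, $F(s,\cdot)$ has no critical point on $J$ or $J+\pi$ when $|s|\le T/2$.

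Now consider a limit point of $\zeta(e_s,y)$ as $y\uparrow Y(s)$. If it lies on $J$ or $J+\pi$, it is a critical point of $F$. Otherwise \eqref{wall} and \eqref{corner} show that $s$ is a value of $\sigma$ modulo $\pi$, and that $Y(s)=1$. Hence $Y=1$ on $\Gamma$, and $Y(s)=\min_JF(s,\cdot)$ for $T/2<s<\pi-T/2$. Exactly as in Step 3 of Proposition \ref{rational}, conditions (D2) and (D4) hold with $\Gamma_0=\Gamma$.

\emph{Step 3: the height.} By \eqref{phiF} and \eqref{corner}, $\varphi_Z$ is continuous on $\overline\D$. It is constant on $J$, where $Z$ is real. On $|\theta|<\theta_0$, \eqref{wall} gives $\Im(\bar x\xi)=\rho$ and $\Im(\xi\,dx-x\,d\xi)=-d\rho$, so it is constant there too. Thus $\varphi_Z$ is constant on the whole circle. The function $\int_0^\zeta(\xi\,dx-x\,d\xi)$ is $O(1/\Delta)$ near the four endpoints and vanishes at $0$, so its mean over the circle is zero. The constant value of $\varphi_Z$ is therefore
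\begin{align*}
\frac1{4\pi}\int_0^{2\pi}\Im(\bar x\xi)\,d\theta=\frac1{2\pi}\int_{-\theta_0}^{\theta_0}\rho\,d\theta.
\end{align*}
This gives (D3) with the height \eqref{gb}. Proposition \ref{core}, \eqref{oned} and Theorem \ref{main} finish the proof.
\end{proof}

\begin{example}[Finitely many instants]
Let $E$ consist of $n$ instants, two of which are not conjugate. Normalize the minimal ellipse to be the unit disc and test \eqref{I} with $\theta_j=s_j$. This gives $Q\le1-\sum\mu_j^2\le1-1/n$. Hence for every oscillator and every such schedule,
\begin{align*}
\gamma\ge\frac n{n-1}\,\gamma_G.
\end{align*}
By \eqref{regular}, equality holds for the simple harmonic oscillator at the instants $\pi j/n$, $0\le j<n$, where
\begin{align*}
\gamma=\frac n{2(n-1)}.
\end{align*}
Since $\gamma_G\ge1/2$ for this oscillator, no choice of $n$ instants gives a smaller exponent. Equivalently, suppose that a unit vector and its fractional Fourier transforms of angles $\pi j/n$ are all to be concentrated in $|x|\le R$. The least possible total mass outside is $\exp(-(\frac n{n-1}+o(1))R^2)$. For $n=2$ this is the rate $e^{-2R^2}$ of Fuchs \cite{fuchs}.
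\end{example}

\begin{example}[The Caldirola--Kanai oscillator]
Let $\kappa_1=e^{-2at}/2$ and $\kappa_2=(a^2+\Lambda^2)e^{2at}/2$ with $a,\Lambda>0$, and let $E=[0,T]$. Then
\begin{align*}
\ell(t)&=e^{-at}\left(\cos\Lambda t+\frac a\Lambda\sin\Lambda t,\ \frac{\sin\Lambda t}\Lambda\right),\\
W(t,t')&=e^{-a(t+t')}\frac{\sin\Lambda(t'-t)}\Lambda.
\end{align*}
A compact arc of this spiral meets a centered ellipse in finitely many points. By Theorem \ref{gauss}, $\gamma_G<\gamma<2\gamma_G$ for every $T>0$. Moreover $\ell(t+\pi/\Lambda)=-e^{-a\pi/\Lambda}\ell(t)$, and adding shorter multiples of its vectors to $\Gamma$ does not change $I$. So observing beyond $T=\pi/\Lambda$ does not lower the exponent.
\end{example}

\section{Conclusions}
We finish with the consequence for control in the setting of \cite{waters}.
\begin{cor}
Let $\Omega$ be a hole and suppose that the flow is non-zero on $[0,T]$. The worst case $L^2$ norm of a control supported in $(0,T)\times(\R^d\setminus R\Omega)$ needed to steer a unit vector to zero is $\exp((\gamma+o(1))R^2)$ as $R\to\infty$. Here $\gamma=1/(2I(\ell([0,T])))$, and
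\begin{align*}
\gamma_G<\gamma<2\gamma_G\le\frac1{\max_{t,t'}|W(t,t')|}.
\end{align*}
\end{cor}
\begin{proof}
By duality the cost is $C(R)$ with $\nu$ equal to Lebesgue measure. We apply Theorems \ref{main} and \ref{gauss}, and the bound $G\ge\max|W|$ from the proof of part (c).
\end{proof}
The last quantity is the best exponent obtainable from two instants. So in this setting neither testing with Gaussians nor a two time uncertainty principle, even with its sharp constant, finds the true cost. We have obtained only the leading term of $\log C(R)$. The lower order terms, holes that are not symmetric about the origin, and anisotropic quadratic Hamiltonians are not covered here.

\end{document}
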